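# Towards the Limits of Mean Reversion in In-Context Learning: A de Finetti Theorem for Every Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often modeled as Bayesian prediction from conditionally i.i.d. examples. He et al. (2024) showed that dependent examples can overturn this picture: after pre-training on prompts with a fixed label fraction, the predictor votes against the over-represented label. This *mean reversion* appears on prompts that pre-training almost never produces, where existing finite de Finetti theorems give no control. This paper determines how large the effect of dependence can be.

Suppose the $k$ examples come from a pool of size $N$ whose binary labels have an arbitrary exchangeable law. We prove that some i.i.d. pre-training distribution predicts the next label to within $O(k/N)$ on **every** prompt of length $k$, however unlikely. Mean reversion in a balanced pool gives a matching lower bound. When each class has at least $b>k$ members, the worst-case error in log-odds is exactly $\log(b/(b-k))$.

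Two constructions show where such results stop. With three classes, the worst-case error is at least $1/3$ for every pool size. If one i.i.d. distribution must serve all lengths up to $k$, the optimal error is $N^{-\Theta(1/k)}$ up to constant factors, so it vanishes exactly when $k=o(\log N)$.

## 1 Introduction

Large language models can solve a classification task from a few labeled examples in the prompt (Brown et al., 2020). Empirical studies often probe this ability with deliberately unusual prompts. They skew the label frequencies (Zhao et al., 2021), randomize the labels (Min et al., 2022), or give every example the same label (Liu, 2026).

Theoretical work follows two main directions. One tracks the algorithm implemented by a simplified transformer (von Oswald et al., 2023; Zhang et al., 2024). The other identifies the pre-trained model with the Bayes predictor of its pre-training distribution (Xie et al., 2022; Lin and Lee, 2024).

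In the second direction, He et al. (2024) study binary classification with Gaussian inputs. With i.i.d. examples, their predictor favors the more frequent label. Their Theorem 2 shows the opposite when the label fraction in each pre-training prompt is nearly fixed. The probability of a positive label then tends to one if the prompt has too few positives, and to zero if it has too many. The same urn mechanism underlies the model of the gambler's fallacy in Rabin (2002).

This result leaves two gaps. First, it constrains the labels within one prompt, whereas curation often acts on a larger pool from which prompts are drawn. Second, a fixed fraction is only one form of dependence, and other forms might have larger effects.

Finite de Finetti theorems are the natural tool. Diaconis and Freedman (1980) show that $k$ out of $N$ exchangeable binary labels are within $O(k/N)$ of an i.i.d. mixture in total variation. Sharp relative-entropy bounds are reviewed and extended by Gavalakis et al. (2024), and Han and Niles-Weed (2024) give $\chi^2$ bounds for noisy observations. These results control predictions *on average over pre-training prompts*. They say nothing about prompts of exponentially small probability.

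Results that apply to individual prompts are more limited. The multiplicative comparisons in Vovk (2025) are one-sided and do not control conditional probabilities. Rougier (2015) compares an exchangeable predictor with Laplace's rule, under a flatness condition on the law of the counts. Lad and Sanfilippo (2019) study the extendibility of particular predictors, and note that for $N=k+1$ every function of the label count with values in $(0,1)$ is a possible predictor.

We therefore ask: **How far can dependent pre-training examples move the ICL prediction, on any prompt, from everything that i.i.d. pre-training can produce?**

The main difficulty is that the prior used in the classical theorem, the law of the pool's label fraction, can be completely wrong on rare prompts. Making the predictor monotone in the label count is also insufficient, since an i.i.d. predictor must satisfy a whole hierarchy of moment inequalities. We construct a different prior.

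Our main result (**Theorem 1**) shows that the answer is $\Theta(k/N)$, with no assumption beyond exchangeability. To our knowledge, it is the first finite de Finetti theorem for predictions that is uniform over both laws and prompts, and it keeps the Diaconis–Freedman rate. We then give the exact answer when both classes are large (**Proposition 1**) and a counterexample with three classes (**Proposition 2**). Finally, matching all prompt lengths with a single prior requires an exponentially larger pool (**Theorem 2**).

## 2 Classification Analysis with Pooled Examples

We describe the model in Section 2.1, give the general bound in Section 2.2, and examine specific scenarios in Section 2.3.

### 2.1 Setups

Fix $1\le k<N$. A prompt consists of the first $k$ examples of a pool, and the query is $(x,y)=(x_{k+1},y_{k+1})$.

**Assumption 1 (Generate labels).** The labels $y_1,\dots,y_N\in\{-1,+1\}$ have an exchangeable law $P$. Equivalently, the number $R$ of positives has an arbitrary law $w_r=P(R=r)$, and their positions are uniformly random.

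**Assumption 2 (Generate inputs).** The class means $\theta=(\theta_+,\theta_-)$ are drawn from a fixed prior, independently of the labels. Given $\theta$ and the labels, the inputs $x_i\sim\mathcal N(\theta_{y_i},\sigma_{y_i}^2I)$ are independent.

An *i.i.d. model* keeps Assumption 2, draws $\pi\sim\mu$, and makes each label positive independently with probability $\pi$. The prior $\mu$ is any law on $[0,1]$ with $\mu((0,1))>0$. The i.i.d. analysis of He et al. (2024) takes $\mu$ uniform, and their dependent analysis has $N=k+1$. As in their work, the pre-trained model is identified with the Bayes predictor.

### 2.2 ICL Decision and the Effect of Dependence

**Label prediction.** For a prompt with $j$ positive labels, define

$$p_j=P(y=+1\mid y_1,\dots,y_k),\qquad q_j^\mu=\frac{\int\pi^{j+1}(1-\pi)^{k-j}\,d\mu}{\int\pi^{j}(1-\pi)^{k-j}\,d\mu}.$$

Let $m_j=\mathbb E[R\mid y_1,\dots,y_k]$. We call $j$ *feasible* if these labels have positive probability under $P$.

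**Lemma 1.** *We have $p_j=(m_j-j)/(N-k)$, and both $m_j$ and $q_j^\mu$ are nondecreasing in $j$. Hence, for feasible $i<j$,*

$$p_i-p_j\le\frac{j-i}{N-k},$$

*with equality when $R$ is deterministic.*

This is a standard monotone likelihood ratio argument, recalled in Appendix A.1. It shows that the full reversal from one to zero found by He et al. requires $N\le2k$.

**ICL decision.** Let $g_\pm(x)$ be the posterior predictive densities of the two classes given the examples, and let $\Lambda=g_+/g_-$. By Assumption 2, they do not depend on the law of the labels. Bayes' rule gives, as in Lemma 2 of He et al. (2024),

$$P(y=+1\mid x,\{(x_i,y_i)\})=\frac{p_j\Lambda(x)}{p_j\Lambda(x)+1-p_j}.\tag{1}$$

The i.i.d. model has $q_j^\mu$ in place of $p_j$. Its predictive law for $(x,y)$ is therefore at total variation distance exactly $|p_j-q^\mu_j|$ from that of the pooled model, in any input dimension. If $1/B\le\Lambda(x)\le B$, the two values of (1) differ by at most $B|p_j-q_j^\mu|$.

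**Effect of dependence.** The largest effect that i.i.d. pre-training cannot reproduce is

$$D(k,N)=\sup_P\ \inf_\mu\ \max_{j\text{ feasible}}|p_j-q_j^\mu|.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le k<N$,*

$$\frac12\min\Big\{1,\frac{k}{N-k}\Big\}\le D(k,N)\le C\,\frac kN .$$

*The lower bound already holds for the balanced pool $R=\lfloor N/2\rfloor$.*

The proof is in Appendix A.2 and has two stages. We first replace each pool composition $r$ by a coin of bias $r/N$. We calibrate the weight of that coin at the label count where the posterior probability of $r$ peaks. This is accurate enough except where the predicted odds jump by a large factor. We then repair the jumps one at a time, in such a way that the error passed on to later jumps contracts geometrically.

Theorem 1 says that mean reversion in a balanced pool is, up to a constant factor, the largest effect of exchangeable dependence. The bound does not involve the probability of the prompt. It therefore also holds for limits of Bayes predictors on prompts whose probability tends to zero, which is the regime of He et al.

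**Remark 1.** The classical prior, the law of $R/N$, cannot prove Theorem 1. Take $k=2$, with $R=N$ with probability $\zeta$ and $R=1$ otherwise. Then $p_2=1$, while that prior gives $q_2^\mu\to1/N$ as $\zeta\to0$.

### 2.3 Different Pre-training Scenarios

**Large classes.** When neither class can be exhausted, the effect of dependence can be isolated exactly.

**Proposition 1 (Large classes).** *Let $b>k$ be an integer, and suppose every pool has at least $b$ examples of each class. The pool size may be random, and the class counts may depend on $\theta$. There is an i.i.d. model, with a joint prior on $(\theta,\pi)$, such that for every prompt with $j$ positives and every query,*

$$\operatorname{logit}P(y=+1\mid x,\{(x_i,y_i)\})=\operatorname{logit}P_{\rm iid}(y=+1\mid x,\{(x_i,y_i)\})+\log\frac{b-j}{b-(k-j)}.$$

*If the counts are independent of $\theta$, this i.i.d. model satisfies Assumption 2 with the same prior on $\theta$. The log-odds error is at most $\log\frac b{b-k}$. For the pool with exactly $b$ examples of each class, no prior $\mu$ has a smaller worst-case error.*

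The proof, in Appendix A.3, uses a Beta integral. It is related to the integral representation of the Curie–Weiss model as an i.i.d. mixture; see Liggett et al. (2007). The last term is the same for every such pre-training distribution. Thus, at a fixed length, each of these predictors is an i.i.d. predictor plus the mean reversion of one balanced pool.

**Three classes.** The Diaconis–Freedman bound holds for every fixed number of classes. Theorem 1 does not extend in this way.

**Proposition 2 (Three classes).** *For all $2\le k<N$ and $\zeta>0$, there is an exchangeable law on $\{0,1,2\}^N$ with the following property. Every i.i.d. mixture mispredicts some class probability by at least $1/3-\zeta$ on some feasible prompt of length $k$.*

The construction is in Appendix A.4. A mixture that gives a feasible prompt probability zero is counted as failing on it. In this example, enlarging the pool does not help at all.

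## 3 Dependent Examples across Prompt Lengths

A model trained by next-token prediction answers at every position, while the prior in Theorem 1 depends on $k$. In total variation this distinction does not matter, because the classical prior works for all lengths at once. For worst-case prompts, it changes the required pool size from linear to exponential.

For a label string $z$, write $p(z)$ and $q^\mu(z)$ for the two probabilities that the next label is positive. Define

$$D_{\rm all}(k,N)=\sup_P\ \inf_\mu\ \max_{|z|\le k,\ P(z)>0}|p(z)-q^\mu(z)|.$$

**Theorem 2 (All lengths).** *For $3\le k<N$ and $h=\lfloor(k-1)/2\rfloor$,*

$$\tfrac16(4N)^{-1/h}\le D_{\rm all}(k,N)\le4N^{-1/(2k+1)}.$$

*In particular, as $N\to\infty$, $D_{\rm all}(k,N)\to0$ if and only if $k=o(\log N)$.*

We prove Theorem 2 in Appendix A.5. The lower bound mixes a biased coin with a pool containing exactly one positive label. Predictions at successive lengths constrain the probabilities of whole strings, and these constraints violate Jensen's inequality. The upper bound builds a prior recursively from components of very different weights.

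When $\log N\ll k\ll N$, a pooled model is close to some i.i.d. learner at each separate length. It can nevertheless stay a constant distance from every single i.i.d. learner across lengths.

## 4 Conclusion

We determined how far the mean reversion theorem of He et al. (2024) extends. For two classes and a fixed prompt length, the largest effect of exchangeable dependence is of order $k/N$, and a balanced pool attains this order. Both restrictions are necessary.

Our results concern Bayes predictors, and we make no claim about training dynamics. The constant obtained in Theorem 1 is large, and the exponents in Theorem 2 differ by a factor of about four. Finding the best constants remains open.

## A Proofs

Write $n=k+1$ and $(r)_j=r(r-1)\cdots(r-j+1)$. In the upper bounds of Theorems 1 and 2, we may assume *full support*, meaning that every $w_r>0$. Indeed, adding a vanishing uniform component to $w$ changes the predictions on feasible prompts by a vanishing amount.

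### A.1 Proof of Lemma 1

Given $R$, the next label is positive with probability $(R-j)/(N-k)$. This gives the formula for $p_j$.

Observing one more positive label multiplies the posterior of $R$ by a nondecreasing function, so it cannot lower the posterior mean. Likewise, a negative label cannot raise it. For $i<j$, start from $i$ positives and $k-j$ negatives. Appending $j-i$ negatives gives mean $m_i$, and appending $j-i$ positives gives mean $m_j$. Hence $m_i\le m_j$. The same argument applies to the posterior mean of $\pi$. ∎

### A.2 Proof of Theorem 1

Call $Q_0,\dots,Q_n$ a *moment sequence* if $Q_j=\int t^j\,\nu(dt)$ for a nonzero, finitely supported positive measure $\nu$ on $(0,\infty)$. Its *odds* are $u_j=Q_{j+1}/Q_j$ for $0\le j\le k$. They are nondecreasing by Cauchy–Schwarz.

Let $\mu$ be the normalized image of $(1+t)^n\nu(dt)$ under $\pi=t/(1+t)$. Then $\int\pi^j(1-\pi)^{n-j}d\mu\propto Q_j$, so $q_j^\mu=u_j/(1+u_j)$. It therefore suffices to construct moment sequences. We use two lemmas, which are proved afterwards.

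**Lemma 2 (First approximation).** *Suppose $P$ has full support and $4k\le m_j\le N-4k$ for all $j$. Put $\varepsilon=k/N$ and $v_j=m_j/(N-m_j)$. For an absolute constant $C_0$, there is a moment sequence whose odds satisfy*

$$\Big|\log\frac{u_j}{v_j}\Big|\le C_0\varepsilon\Big(v_j+\frac1{v_j}+\frac{\mathbf 1\{j\ge2\}}{v_{j-1}}+\mathbf 1\{j\le k-2\}\,v_{j+1}\Big),\qquad 0\le j\le k.$$

**Lemma 3 (Repair).** *There are absolute constants $c_2,C_2>0$ with the following property. Let $u$ be the odds of a moment sequence, and let $0<\epsilon\le c_2u_0$. Suppose $\chi_0=\chi_1=0$ and $|\chi_j|\le\epsilon/u_{j-1}$ for $2\le j\le k$. Then there is a moment sequence with odds $u'_j\in[u_j/2,2u_j]$ such that*

$$|\log(u'_j/u_j)-\chi_j|\le C_2\epsilon/u_j,\qquad 0\le j\le k.$$

The reversed sequence $Q_{n-j}$ is also a moment sequence, with odds $1/u_{k-j}$. So Lemma 3 has a mirrored form. If $\epsilon\le c_2/u_k$, $\chi_{k-1}=\chi_k=0$ and $|\chi_j|\le\epsilon u_{j+1}$ for $j\le k-2$, then its conclusion holds with error $C_2\epsilon u_j$.

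**Proof of Theorem 1.**

*Lower bound.* Let $R=\lfloor N/2\rfloor$. If $N\ge2k$, the counts $i=0$ and $j=k$ are feasible. Otherwise, $i=k-(N-R)$ and $j=R$ are feasible. By Lemma 1, $p_i-p_j=\min\{1,k/(N-k)\}$, whereas $q_i^\mu\le q_j^\mu$. One of the two errors is at least half of this difference.

*Upper bound away from the boundary.* Let $A\ge4$ be a large absolute constant. Suppose first that $Ak\le m_j\le N-Ak$ for all $j$. Then $\varepsilon v_j\le1/A$ and $\varepsilon/v_j\le1/A$. For large $A$, the odds $u$ from Lemma 2 are thus within a factor 2 of $v$.

Split $\log(v_j/u_j)=\chi_j+\chi_j'+\chi_j''$, where

$$|\chi_j|\le \frac{C_0\varepsilon\mathbf 1\{j\ge2\}}{v_{j-1}},\qquad|\chi'_j|\le C_0\varepsilon\mathbf 1\{j\le k-2\}v_{j+1},\qquad|\chi''_j|\le C_0\varepsilon\Big(v_j+\frac1{v_j}\Big).$$

Apply Lemma 3 to $\chi$ with $\epsilon=2C_0\varepsilon$. Then apply its mirrored form to $\chi'$ with $\epsilon=4C_0\varepsilon$. The smallness conditions hold when $A$ is large. The resulting odds $u''$ are within a factor 8 of $v$, and for an absolute constant $C'$,

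$$|\log(u''_j/v_j)|\le C'\varepsilon(v_j+1/v_j).$$

The derivative of $t/(1+t)$ with respect to $\log t$ is at most $\min\{t,1/t\}$. Therefore $|q^\mu_j-m_j/N|\le16C'\varepsilon$. Also $|m_j/N-p_j|=|j-kp_j|/N\le\varepsilon$. This proves the bound in the present case.

*General upper bound.* We may assume $N>2(A+1)k$, since $D\le1/2$ always. Let $a$ be the number of indices with $m_j<(A+1)k$. Let $k-b$ be the number with $m_j>N-(A+1)k$. By Lemma 1,

$$p_j\le2(A+1)k/N\quad(j<a),\qquad 1-p_j\le2(A+1)k/N\quad(j>b).\tag{2}$$

If $b>a$, condition on $a$ positive and $k-b$ negative labels. This leaves a full-support problem with prompt length $k'=b-a$ and pool size $N'=N-k+k'$. Its predictions are $p_a,\dots,p_b$, and its posterior means $m_{a+i}-a$ lie in $[Ak',N'-Ak']$. Since $k'/N'\le k/N$, the previous case gives a measure $\nu$ matching these predictions to within $O(k/N)$.

If $b=a$, let $\nu$ be an atom at $p_a/(1-p_a)$. If $b=a-1$, take any $\nu$. In all cases, consider the moment sequence

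$$Q_j=\int t^{j-a}\nu(dt)+\zeta^{2(j-a)+1}+\zeta^{2(b+1-j)+1}.$$

As $\zeta\to0$, its predictions tend to $0$ for $j<a$, to $1$ for $j>b$, and to those supplied by $\nu$ for $a\le j\le b$. Together with (2), this completes the proof. ∎

**Proof of Lemma 2.** Write $\bar r=N-r$, $\bar m_i=N-m_i$ and $i'=k-i$. For $0\le j\le n$, let

$$\rho_j(r)\propto w_r(r)_j(\bar r)_{n-j}$$

be the posterior of $R$ given $j$ positives among the first $n$ labels. The ratio of the normalizing sums at $i+1$ and $i$ is $p_i/(1-p_i)=(m_i-i)/(\bar m_i-i')$.

*Construction.* Put $T_j=v_0\cdots v_{j-1}$ and $a(r)=\#\{i:m_i<r\}$. Then $a(r)$ is nondecreasing in $r$. Moreover, $r\le m_i$ for $i\ge a(r)$, and $r>m_i$ for $i<a(r)$. For $0<r<N$, define

$$\gamma_j(r)=\rho_{a(r)}(r)\,(r/\bar r)^{j-a(r)}\,T_{a(r)}/T_j .$$

For $r\in\{0,N\}$, set $\gamma_j(r)=\rho_j(r)$. Let $Q_j=T_j\sum_r\gamma_j(r)$.

The terms $r=0$ and $r=N$ contribute multiples of $\mathbf 1\{j=0\}$ and $\mathbf 1\{j=n\}$. These are the limits of $\zeta^j$ and $\zeta^{n-j}$ as $\zeta\to0$. So $Q$ is a limit of moment sequences, and it suffices to prove the bound for its odds and then enlarge $C_0$. From now on, sums run over $0<r<N$.

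*One step.* For $i\ge a(r)$, we have $\gamma_{i+1}(r)=\alpha_i\gamma_i(r)$ and $\rho_{i+1}(r)=\beta_i\rho_i(r)$, where

$$\alpha_i=\alpha_i(r)=\frac{r}{m_i}\cdot\frac{\bar m_i}{\bar r},\qquad\beta_i=\beta_i(r)=\frac{(r-i)_+}{m_i-i}\cdot\frac{\bar m_i-i'}{\bar r-i'}.$$

Here $(\cdot)_+$ denotes the positive part. Since $r\le m_i$, comparing factors gives $0\le\beta_i\le\alpha_i\le1$. Direct calculation gives

$$1-\alpha_i=\frac{N(m_i-r)}{m_i\bar r},\qquad1-\beta_i\le\frac{(N-k)(m_i-r)}{(m_i-i)(\bar r-i')}.$$

Set $\delta_i=2(i/m_i+k/\bar m_i)\le1$. Using $\bar r\ge\bar m_i$, we obtain

$$1-\beta_i\le\frac{1-\alpha_i}{1-\delta_i/2}\le(1+\delta_i)(1-\alpha_i).\tag{3}$$

*A bound on the total weight.* For $a(r)\le j$, let $L_j(r)=\sum_{i=a(r)}^{j-1}\log(1/\alpha_i(r))$, so that $\gamma_j(r)=\rho_{a(r)}(r)e^{-L_j(r)}$. We claim that

$$\sum_{r:\,a(r)\le j}\gamma_j(r)\,(1+L_j(r))\le18.\tag{4}$$

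For an integer $h\ge0$, let $S_h$ consist of those $r$ in the sum with $h/4\le L_j(r)<(h+1)/4$. If $S_h$ is nonempty, let $r_0$ be its largest element and put $j_0=a(r_0)$. For $r\in S_h$, we have $a(r)\le j_0$, and $\alpha_i(r)\le\alpha_i(r_0)$ for $i\ge j_0$. Hence

$$L_j(r)\ge L_{j_0}(r)+L_j(r_0),$$

which forces $L_{j_0}(r)<1/4$.

By (3), $\sum_{i=a(r)}^{j_0-1}(1-\beta_i)\le2L_{j_0}(r)<1/2$. Thus $\rho_{j_0}(r)\ge\rho_{a(r)}(r)/2$. Since $\rho_{j_0}$ is a probability distribution, $\sum_{r\in S_h}\rho_{a(r)}(r)\le2$. The function $(1+s)e^{-s}$ is decreasing on $[0,\infty)$, so the sum in (4) is at most $2\sum_{h\ge0}(1+h/4)e^{-h/4}\le18$.

*Accumulated error.* For $a(r)<j$, telescoping and (3) give

$$\begin{aligned}0\le\gamma_j(r)-\rho_j(r)&=\sum_{i=a(r)}^{j-1}\rho_i(r)(\alpha_i-\beta_i)\,\alpha_{i+1}\cdots\alpha_{j-1}\\&\le\gamma_{j-1}(r)\sum_{i=a(r)}^{j-1}\frac{\delta_iv_i}{v_{j-1}}(1-\alpha_i).\end{aligned}$$

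The last step uses $\rho_i\le\gamma_i$ and $\gamma_i\alpha_{i+1}\cdots\alpha_{j-1}=\gamma_{j-1}v_i/v_{j-1}$.

The quantity $\delta_iv_i=2(i+kv_i)/\bar m_i$ is nondecreasing in $i$. So the right side is at most $\delta_{j-1}\gamma_{j-1}(r)(1+L_{j-1}(r))$. By (4), for $j\ge1$,

$$0\le E_j:=\sum_{a(r)<j}(\gamma_j(r)-\rho_j(r))\le36\Big(\frac{j-1}{m_{j-1}}+\frac k{\bar m_{j-1}}\Big).$$

Now exchange the two classes. This replaces $r,j,i,a(r)$ by $N-r,\ n-j,\ k-i,\ n-a(r)$, and preserves the properties of $a(r)$ used above. For $j\le k$, it yields

$$0\le E'_j:=\sum_{a(r)>j}(\gamma_j(r)-\rho_j(r))\le36\Big(\frac{k-j}{\bar m_j}+\frac k{m_j}\Big).$$

With $E_0=E_n'=0$, we have $Q_j/T_j=1+E_j+E_j'$. Consequently,

$$|\log(u_j/v_j)|\le E_j+E'_j+E_{j+1}+E'_{j+1}.$$

The term with denominator $m_{j-1}$ is absent for $j\le1$, and the term with denominator $\bar m_{j+1}$ is absent for $j\ge k-1$. The lemma follows from the monotonicity of $m$, the identities $k/m_i=\varepsilon(1+1/v_i)$ and $k/\bar m_i=\varepsilon(1+v_i)$, and $v_j+1/v_j\ge2$. ∎

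To prove Lemma 3, we first treat a single jump. Put $K=10^6$.

**Lemma 4 (One jump).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $u$ be the odds of a moment sequence. Suppose $2\le j\le k$, $u_j\ge Ku_{j-1}$ and $|\xi|\le c_1u_{j-2}$. Then there is a moment sequence with odds $u'$ such that $\Delta_i=\log(u'_i/u_i)$ satisfies:*

- *(a) $|\Delta_i|\le C_1|\xi|/u_{j-2}$ for $i\le j-2$, and $|\Delta_{j-1}|\le C_1|\xi|/u_{j-1}$;*
- *(b) $|\Delta_j-\xi/u_{j-1}|\le|\xi|/u_j$;*
- *(c) $|\Delta_i|\le10^{-(i-j)}|\xi|/u_{i-1}$ for $i>j$.*

**Proof of Lemma 4.** Let $\kappa=10^{-4}$, $c_1=\kappa/80$ and $\chi=\xi/u_{j-1}$. For a threshold $\tau$, put $\ell_i=Q_i^{-1}\int_{t\le\tau}t^i\,d\nu$. Then

$$\ell_{i+1}\le\frac\tau{u_i}\ell_i,\qquad1-\ell_i\le\frac{u_i}\tau(1-\ell_{i+1}).\tag{5}$$

Under the probability measure $\mathsf P(dt)=t^{j-1}\nu(dt)/Q_{j-1}$, we have $\mathsf Et=u_{j-1}$ and $\mathsf E(1/t)=1/u_{j-2}$. Also, $\ell_j=\mathsf E[t;t\le\tau]/u_{j-1}$. We choose $\tau$ and an index $c$ in two cases.

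*Case A: $\mathsf P(t\le\kappa u_{j-1})\ge1/2$.* Take $\tau=8\kappa u_{j-1}$ and $c=j-1$. The formula for $\mathsf E(1/t)$ gives $u_{j-2}\le2\kappa u_{j-1}$. By Cauchy–Schwarz, $\mathsf E[t;t\le\tau]\,\mathsf E(1/t)\ge1/4$. Hence $\ell_j\ge u_{j-2}/(4u_{j-1})$.

*Case B: otherwise.* Take $\tau=4u_{j-1}$ and $c=j+1$. Markov's inequality gives $\mathsf P(\kappa u_{j-1}<t\le\tau)\ge1/4$. Hence $\ell_j\ge\kappa/4$.

In both cases,

$$4u_{j-2}\le\tau\le4u_{j-1},\qquad\frac{|\chi|}{\ell_j}\le\frac{4|\xi|}{\kappa u_{j-2}}\le\frac1{20}.$$

Since $j-c=\pm1$, the equation $(e^{(j-c)h}-1)\ell_j=e^{-\chi}-1$ has a solution with $|h|\le2|\chi|/\ell_j\le1/10$.

Move each atom $t\le\tau$ to $e^ht$, and multiply its weight by $e^{-ch}$. The new moment sequence is

$$Q_i'=Q_i\big(1+(e^{(i-c)h}-1)\ell_i\big).$$

Put $e_i=\log(Q'_i/Q_i)$. Then $e_c=0$, $e_j=-\chi$ and $\Delta_i=e_{i+1}-e_i$.

*Indices below $j$.* Let $i=j-1-d$ with $d\ge0$. By (5), $1-\ell_i\le4^{-d}$. We have

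$$e_i-(i-c)h=\log\big(1+(e^{(c-i)h}-1)(1-\ell_i)\big).$$

The term added to 1 has absolute value at most $(d+2)|h|e^{(d+2)/10}4^{-d}\le3|h|$. Thus $|e_i-(i-c)h|\le6|h|$, and so $|\Delta_i|\le13|h|$ for $i\le j-2$.

In Case A, $\Delta_{j-1}=-\chi$. In Case B, $|\Delta_{j-1}|\le|\chi|+2|h|\le(1+16/\kappa)|\chi|$. This proves (a).

*Indices above $j$.* Let $i=j+d\le n$ with $d\ge1$. By (5), $\ell_i\le\ell_j(\tau/u_{i-1})(4/K)^{d-1}$. Using $|i-c|\le d+1$ and $2(d+1)e^{(d+1)/10}\le5^d$, we get

$$\Big|\frac{Q_i'}{Q_i}-1\Big|\le5^d\,\frac{\tau}{u_{j-1}}\Big(\frac4K\Big)^{d-1}\frac{|\xi|}{u_{i-1}}.$$

For $d\ge2$, the coefficient of $|\xi|/u_{i-1}$ is at most $20(20/K)^{d-1}\le10^{-d}/4$. For $d=1$, it is $40\kappa\le1/40$ in Case A, while in Case B the left side is zero. Hence $|e_i|\le10^{-d}|\xi|/(2u_{i-1})$ in all cases. Together with $e_j=-\chi$, this proves (b) and (c). ∎

**Proof of Lemma 3.** Call $j\in\{2,\dots,k\}$ a *jump* if $u_j\ge4Ku_{j-1}$. Process the jumps in increasing order. At jump $j$, if $\tilde u$ denotes the current odds, apply Lemma 4 with

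$$\xi_j=\tilde u_{j-1}\big(\chi_j-\log(\tilde u_j/u_j)\big).$$

We show by induction that $\tilde u$ stays within a factor 2 of $u$ and that $|\xi_j|\le4\epsilon$. These two facts give the hypotheses of Lemma 4, provided $8c_2\le c_1$. Assume they held at all steps so far, and consider the changes made to the log-odds at an index $i$.

1. By (c), the steps at jumps $j<i$ contribute at most $(8\epsilon/u_{i-1})\sum_{d\ge1}10^{-d}\le\epsilon/u_{i-1}$.
2. By (b), a step at $i$ contributes at most $16\epsilon/u_0$.
3. By (a), the steps at jumps $j>i$ contribute at most
$$8C_1\epsilon\Big(\frac1{u_i}+\sum_{\text{jumps }j\ge i+2}\frac1{u_{j-2}}\Big)\le\frac{32C_1\epsilon}{u_i}.$$
The last inequality holds because any three jumps $j<j'<j''$ satisfy $u_{j''-2}\ge u_j\ge4Ku_{j-2}$.

The total is at most $(17+32C_1)c_2$, which is below $\log2$ for small $c_2$. At the next jump $j$, only contribution 1 is present, so $|\xi_j|\le2u_{j-1}\cdot2\epsilon/u_{j-1}=4\epsilon$. This closes the induction.

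It remains to bound the final error $|\log(u'_i/u_i)-\chi_i|$.

- If $i$ is a jump, then (b) and contribution 3 give at most $(8+32C_1)\epsilon/u_i$.
- If $i\ge2$ is not a jump, the error is at most $2\epsilon/u_{i-1}+32C_1\epsilon/u_i\le(8K+32C_1)\epsilon/u_i$.
- If $i\le1$, then $\chi_i=0$ and only contribution 3 is present. ∎

### A.3 Proof of Proposition 1

Condition on $\theta$ and on the class counts $r,s\ge b$. Draw $U\sim\mathrm{Beta}(b+1,r-b)$ and $V\sim\mathrm{Beta}(b+1,s-b)$ independently, where $\mathrm{Beta}(b+1,0)$ is the point mass at 1. For $j\le n\le b$, the Beta integral gives $\mathbb EU^{-j}=(r)_j/(b)_j$, and similarly for $V$.

Put $W=U^{-1}+V^{-1}$ and $\pi=U^{-1}/W$. A string of $n$ labels with $j$ positives then has conditional probability

$$\frac{(r)_j(s)_{n-j}}{(r+s)_n}=(b)_j(b)_{n-j}\;\mathbb E\Big[\frac{W^n}{(r+s)_n}\,\pi^j(1-\pi)^{n-j}\Big].$$

Summing over all strings shows that the weight $W^n/(r+s)_n$ has mean at most 1. Reweight the joint law by this weight and normalize, and take the resulting law of $(\theta,\pi)$ as the prior. If the counts are independent of $\theta$, then $\theta$ keeps its law and is independent of $\pi$.

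The joint densities of the $n$ labeled inputs under the two models differ by a constant times $(b)_j(b)_{n-j}$. For a prompt with $j$ positives, their predicted odds therefore differ by the factor

$$\frac{(b)_{j+1}(b)_{k-j}}{(b)_j(b)_{k-j+1}}=\frac{b-j}{b-(k-j)}.$$

For the pool $r=s=b$, we have $\operatorname{logit}p_0=-\operatorname{logit}p_k=\log\frac b{b-k}$. Since $q_0^\mu\le q_k^\mu$, one of these two log-odds is missed by at least $\log\frac b{b-k}$. By (1), the same error occurs for every query. ∎

### A.4 Proof of Proposition 2

With probability $1-\zeta'$, the pool contains one label 1, one label 2 and $N-2$ zeros. With probability $\zeta'$, it contains $k-2$ zeros, and its other labels are independent and uniform on $\{1,2\}$. In both cases the pool is shuffled.

Let $z=0^{k-2}$. The prompts $z11$ and $z22$ arise only from the second kind of pool, so after either one the next label is uniform on $\{1,2\}$. If $\zeta'$ is small enough, the label after $z12$ is $0$ with probability at least $1-3\zeta$.

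Suppose a prior $\mu$ on $(\pi_0,\pi_1,\pi_2)$ has error $\eta<1/2$ on these three prompts. Write $\langle f\rangle=\int f\pi_0^{k-2}d\mu$. The first two prompts give

$$\langle\pi_1^2\pi_2\rangle+\langle\pi_1\pi_2^2\rangle\ge(\tfrac12-\eta)\langle\pi_1^2+\pi_2^2\rangle\ge(1-2\eta)\langle\pi_1\pi_2\rangle.$$

So after $z12$, this mixture gives label $0$ probability at most $2\eta$. Hence $1-3\zeta-2\eta\le\eta$, that is, $\eta\ge1/3-\zeta$. ∎

### A.5 Proof of Theorem 2

Write $Q(z)$ for the probability of a label string under the i.i.d. mixture.

**Lower bound.** Fix $0<\lambda<\frac13(4N)^{-1/h}$. With probability $1/2$, let the pool contain exactly one positive label. Otherwise, let its labels be independently negative with probability $\lambda$. Suppose $\mu$ has error at most $\lambda/2$ at all lengths up to $k$.

Let $z$ be one positive followed by $h$ negatives. Under $P$, each label of $z$ has conditional probability at least $\lambda$. Its conditional probability under $Q$ is therefore at least half as large, and

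$$Q(z)\ge2^{-(h+1)}P(z)\ge2^{-h}/(4N).$$

Let $z'$ be two positives followed by $2h$ negatives, so that $|z'|\le k+1$. Two positives rule out the first kind of pool. Each later label of $z'$ thus has conditional probability $\lambda$ under $P$, which gives $Q(z')\le(3\lambda/2)^{2h}$.

By Jensen's inequality,

$$Q(z)^2=\Big(\int\pi(1-\pi)^h\,d\mu\Big)^2\le\int\pi^2(1-\pi)^{2h}\,d\mu=Q(z').$$

This implies $(3\lambda)^h\ge1/(4N)$, a contradiction. Letting $\lambda$ increase to $\frac13(4N)^{-1/h}$ proves the lower bound.

**Upper bound.** Let $\eta=2N^{-1/(2k+1)}$. If $\eta\ge1/4$, the point mass at $\pi=1/2$ suffices. Otherwise, $N>8^{2k+1}\ge2k$.

We prove the following claim by induction on $\ell\le k$. For every full-support exchangeable law on $N'=N-k+\ell$ labels, the infimum over $\mu$ of the worst error at lengths at most $\ell$ is at most $2\eta$.

The claim is vacuous for $\ell<0$, and a point mass proves it for $\ell=0$. By continuity of moments, the priors supplied by the induction may be taken to be finitely supported in $(0,1)$.

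Appending negative labels cannot raise the posterior mean of $R$. So if $z'$ extends $z$ by negatives and $|z'|\le\ell$, then

$$p(z')\le\frac{N'-|z|}{N'-|z'|}\,p(z)\le2p(z).\tag{6}$$

The symmetric statement holds for positives. Let $u=P(y_1=+1,y_2=-1)$, and consider three cases.

*Case 1: $u\ge\eta^2$.* Let $\mu$ be the law of $R/N'$. Then $\int\pi(1-\pi)d\mu=u(N'-1)/N'\ge\eta^2/2$. By Jensen's inequality, $Q(z)\ge(\eta^2/2)^k$ whenever $|z|\le k$.

We use the classical coupling of sampling with and without replacement, under which the two samples agree unless an index repeats (see Diaconis and Freedman, 1980). It shows that $P$ and $Q$ differ by at most $\ell(\ell+1)/(2N')\le k(k+1)/N$ on each string of length at most $\ell+1$. Moreover,

$$Q(z)\big(q^\mu(z)-p(z)\big)=(1-p(z))\,(Q-P)(z,+)-p(z)\,(Q-P)(z,-).$$

Since $k(k+1)\le2^{k+1}$, the error is at most $2^{2k+1}/(N\eta^{2k})=\eta$.

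*Case 2: $p(\varnothing)<\eta$ or $p(\varnothing)>1-\eta$.* By symmetry, assume the former. Apply the induction to the law conditioned on $y_1=+1$ to obtain a prior $\mu'$. Set

$$\mu\propto\delta_0+\zeta\,\pi^{-1}\mu'(d\pi).$$

On a prompt containing a positive, $\mu$ predicts exactly as $\mu'$ does with that positive removed, so the induction applies. On an all-negative prompt, $q^\mu\to0$ as $\zeta\to0$, while $p\le2\eta$ by (6).

*Case 3: neither case holds.* Then $p(-)<\eta$ and $1-p(+)<\eta$. Obtain $\mu'$ by applying the induction to the law conditioned on $(y_1,y_2)=(+1,-1)$. Set

$$\mu\propto(1-p(\varnothing))\,\delta_0+p(\varnothing)\,\delta_1+\zeta\,\frac{\mu'(d\pi)}{\pi(1-\pi)}.$$

Prompts containing both labels are covered by the induction. As $\zeta\to0$, the prediction on the empty prompt becomes exact. On nonempty all-negative and all-positive prompts, the prediction tends to $0$ and $1$ respectively, and the limiting error is at most $2\eta$ by (6).

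Taking $\ell=k$ gives $D_{\rm all}(k,N)\le2\eta$. The final statement of the theorem follows directly from the two bounds. ∎
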